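\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\im}{im}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Bns}{\mathcal{B}_{\mathrm{ns}}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\unit}{\mathbf{e}}

\title{One exceptional point breaks the reduction to binary polymorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A polymorphism $(f_1,\dots,f_m)$ of a pair of predicates $(P,Q)$ is of box type if $\im f_1 \times \cdots \times \im f_m \subseteq Q$. Filmus proved that when $P$ has full projections, if every binary polymorphism is a dictator or of box type, then so is every polymorphism.

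We show that this fails once the product of the images may contain a single point outside $Q$. For $m \ge 10$ we construct a Boolean pair whose polymorphisms of arity below $2^{\lfloor (m-7)/3 \rfloor}$ all have at most one such point, and which in that arity has a non-dictatorial polymorphism with all components surjective. Exponential lower bounds also hold for Boolean $P \subseteq Q$, and for $P = Q$ over any finite alphabet with at least three symbols. For alphabets of fixed size, exponential arity always suffices. If all non-surjective polymorphisms count as trivial, then the worst-case arity for Boolean pairs is $\Theta(2^m)$.

A single Boolean predicate with full projections behaves differently: there, binary polymorphisms suffice no matter which products of images are declared trivial.
\end{abstract}

\section{Introduction} \label{sec:introduction}

How many arguments does a polymorphism need before it can do something nontrivial? Let $P \subseteq \Sigma_1 \times \cdots \times \Sigma_m$ and $Q \subseteq \Delta_1 \times \cdots \times \Delta_m$. An $n$-ary \emph{polymorphism} of the relation pair $(P,Q)$ is a tuple $f = (f_1,\dots,f_m)$ of functions $f_i\colon \Sigma_i^n \to \Delta_i$ with the following property: given an $n \times m$ matrix with rows in $P$, applying $f_i$ to the $i$th column for each $i$ produces a member of $Q$. Throughout, alphabets are finite and have at least two symbols, and $P$ has \emph{full projections}: each symbol of $\Sigma_i$ occurs as the $i$th entry of some member of $P$.

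For unanimous polymorphisms of a single predicate, the answer does not grow with $m$~\cite{DH10,SX15}. Filmus~\cite{Fil26a} removed the assumption of unanimity. He regarded as trivial both dictators and \emph{certificates}, in which some $f_i$ are constant and these constants force membership in the predicate, and showed that two arguments suffice. In~\cite{Fil26c} he extended this to relation pairs, and replaced certificates by the more generous \emph{box type}, which only asks that $\im f_1 \times \cdots \times \im f_m \subseteq Q$.

It is natural to ask how much more generous one can be. The smallest further step is to tolerate one point of this product outside $Q$. The largest is to disregard every polymorphism in which some $f_i$ is not surjective. That is the approach of Wilson's version of Arrow's theorem~\cite{Wil72}, in which non-imposition replaces unanimity. We show that the smallest step already raises the required arity from~$2$ to exponential in~$m$.

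\begin{definition}[Box and defect]
A \emph{box} is a product of non-empty subsets of $\Delta_1,\dots,\Delta_m$. The box of $f$ is $B(f) = \im f_1 \times \cdots \times \im f_m$, and the \emph{defect} of $f$ is $|B(f) \setminus Q|$. We call $f$ \emph{surjective} if all $f_i$ are surjective, and \emph{essential} if there are at least two rows on which $f$ depends (a row counts if some $f_i$ depends on it).
\end{definition}

\begin{definition}[First nontrivial arity]
Let $\Phi \subseteq \Delta_1^{\Sigma_1} \times \cdots \times \Delta_m^{\Sigma_m}$, and let $\cB$ be a family of boxes. A polymorphism $f$ is \emph{$(\Phi,\cB)$-trivial} if one of the following holds:
\begin{description}
\item[Dictator type] For some row $l$ and some $\phi \in \Phi$, every $f_i$ is given by $f_i(x) = \phi_i(x_l)$.
\item[$\cB$-type] $B(f) \in \cB$.
\end{description}
We write $\nu(P,Q;\Phi,\cB)$ for the least arity of a polymorphism which is not $(\Phi,\cB)$-trivial, and set it to $\infty$ if there is none.
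\end{definition}

Let $\cB_e$ consist of the boxes with at most $e$ points outside $Q$, and let $\Bns$ consist of all boxes other than $\Delta_1 \times \cdots \times \Delta_m$. In this notation, \cite[Theorem 1.3]{Fil26c} says that
\[
 \nu(P,Q;\Phi,\cB_0) \in \{1,2,\infty\}.
\]
Our first main result rules out a similar statement for $\cB_1$, for $\Bns$, and for everything in between.

\begin{theorem} \label{thm:one-point}
Let $q \ge 2$, $k \ge 1$ and $m \ge 3k+7$. There is an $m$-ary relation pair $(P,Q)$, with $|\Sigma_i| \le q$ and $\Delta_i = \{0,1\}$ for all $i$, such that:
\begin{enumerate}[(a)]
\item Every polymorphism of arity less than $q^k$ has defect at most $1$.
\item Some polymorphism of arity $q^k$ is essential and surjective, and has defect at least $2k+5$.
\end{enumerate}
Hence $\nu(P,Q;\Phi,\cB) = q^k$ for every $\Phi$ and every $\cB$ with $\cB_1 \subseteq \cB \subseteq \Bns$. The predicate $Q$ does not depend on $q$.
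\end{theorem}

Taking $q = 2$ gives Boolean pairs with first nontrivial arity $2^{\lfloor (m-7)/3 \rfloor}$. Taking $k = 1$ gives a single predicate $Q \subseteq \{0,1\}^{10}$ for which no finite arity works for all $P$.

When $|\Sigma_i| \le q$ and $\Delta_i = \{0,1\}$, a finite value of $\nu$ never exceeds $q^{m+2}+2$ (Lemma~\ref{lem:upper}). So the growth rate $q^{\Theta(m)}$ is the right one. For $\Bns$ we also determine the constant in the exponent.

\begin{theorem} \label{thm:surjective}
Let $q \ge 2$ and $m \ge 5$. There is an $m$-ary relation pair $(P,Q)$, with $|\Sigma_i| \le q$ and $\Delta_i = \{0,1\}$ for all $i$, such that $\nu(P,Q;\Phi,\Bns) = q^{m-4}$ for every $\Phi$.
\end{theorem}

One might hope that these examples disappear when $P \subseteq Q$ and $\Phi$ contains only the identity. In that setting, \cite[Theorem 1.4]{Fil26c}, which extends results of~\cite{Fil26a,Fil26b}, reduces $\cB_0$-triviality all the way to unary polymorphisms, apart from two obstructions which require a Boolean alphabet. Our second main result shows that the lower bound survives.

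\begin{theorem} \label{thm:promise}
Let $q \ge 2$, $k \ge 1$ and $m \ge 12k+61$. Let $\Sigma = \{0,\dots,q-1\}$ and $\Phi = \{(\id,\dots,\id)\}$.
\begin{enumerate}[(a)]
\item There are $P \subseteq Q \subsetneq \Sigma^m$ such that $\nu(P,Q;\Phi,\cB_e) = 2^k$ whenever $1 \le e \le 2k+4$.
\item There are $P \subseteq Q \subsetneq \Sigma^m$ such that $\nu(P,Q;\Phi,\Bns) \in \{2^k,2^k+1\}$.
\end{enumerate}
If $q \ge 3$, then in both parts we can take $P = Q$.
\end{theorem}

This leaves the case of a single Boolean predicate. Here the reduction to binary polymorphisms extends to every family of boxes.

\begin{theorem} \label{thm:boolean}
Let $P \subseteq \{0,1\}^m$ have full projections. For every essential polymorphism of $(P,P)$ there is an essential binary polymorphism with the same box. Hence $\nu(P,P;\Phi,\cB) \in \{1,2,\infty\}$ for all $\Phi$ and $\cB$.
\end{theorem}

Together with Lemma~\ref{lem:upper}, these results give the largest finite value of $\nu$ in each setting, as a function of $m$:
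\begin{center}
\begin{tabular}{l|ccc}
 & $\cB_0$~\cite{Fil26c} & $\cB_e$, fixed $e \ge 1$ & $\Bns$ \\ \hline
Boolean, $P = Q$ & $\le 2$ & $\le 2$ & $\le 2$ \\
Boolean, $P \subseteq Q$ & $\le 2$ & $2^{\Theta(m)}$ & $2^{\Theta(m)}$ \\
Boolean, arbitrary $P,Q$ & $\le 2$ & $2^{\Theta(m)}$ & $\Theta(2^m)$ \\
Fixed alphabet of size at least $3$, $P = Q$ & $\le 2$ & $2^{\Theta(m)}$ & $2^{\Theta(m)}$
\end{tabular}
\end{center}
We do not determine the constants hidden in $2^{\Theta(m)}$.

Let us explain why one point matters so much. The proof in~\cite{Fil26c} fixes a row of the input, and uses the fact that a restriction of box type remains a polymorphism when its components are replaced by arbitrary functions with smaller images. A restriction of defect~$1$ still has one constraint to obey. In our construction any one constraint can be active on its own, but activating two of them activates them all. Together, the constraints implement a counter which needs a separate row for each of its states.

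\paragraph{Remark} The closest earlier lower bounds that we know concern surjective maps in the single-sorted setting. Chen, Madelaine and Martin~\cite{CMM15} show that if some finite power of a finite structure $A$ maps homomorphically onto a finite structure $B$, then the $|A|^{|B|}$th power does. They also give examples with $|B| = 2$ in which the exponent must be at least $|A|$. Lemma~\ref{lem:upper} is the multi-sorted analogue of their upper bound, and our counter uses the principle behind their cyclic example: every position of a shift needs its own row. The new features here are the control on the defect in all lower arities, the exponential growth over a fixed alphabet, and the cases $P \subseteq Q$ and $P = Q$.

Kunos, Larose and Pazmi\~no Pullas~\cite{KLP24} construct posets which have an essential surjective polymorphism of arity~$3$ but none of arity~$2$. The proof of Theorem~\ref{thm:boolean} uses a substitution similar to the one in their Lemma~3.2, as well as the standard device of passing to an idempotent power of a unary map~\cite{HM88}. None of our proofs relies on an outside result.

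\paragraph{Paper organization} Section~\ref{sec:prel} contains the general upper bound. Theorems~\ref{thm:one-point} and~\ref{thm:surjective} are proved in Section~\ref{sec:pairs}, Theorem~\ref{thm:promise} in Section~\ref{sec:promise}, and Theorem~\ref{thm:boolean} in Section~\ref{sec:boolean}.

\section{Preliminary results} \label{sec:prel}

We write $\zero$ and $\one$ for constant vectors, $\unit_i$ for a unit vector, and $[E]$ for the truth value of a statement $E$. Operations on vectors are entrywise.

Identifying rows of a polymorphism, or fixing rows to members of $P$, produces a polymorphism whose box is contained in the original one. The first lemma says that an upper bound on $\nu$ only has to deal with essential polymorphisms.

\begin{lemma} \label{lem:essential}
Suppose that for every essential polymorphism of $(P,Q)$ there is an essential polymorphism of arity at most $N$ with the same box, where $N \ge 1$. Then $\nu(P,Q;\Phi,\cB)$ is at most $N$ or infinite, for all $\Phi$ and $\cB$.
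\end{lemma}
\begin{proof}
Let $f$ be a polymorphism which is not $(\Phi,\cB)$-trivial, so that $B(f) \notin \cB$. If $f$ is essential, then the assumption provides a polymorphism of arity at most $N$ which is neither of dictator type nor of $\cB$-type. Otherwise $f_i(x) = \phi_i(x_l)$ for some row $l$ and some unary polymorphism $\phi$. Then $\phi \notin \Phi$ and $B(\phi) = B(f)$, so $\phi$ is not $(\Phi,\cB)$-trivial.
\end{proof}

\begin{lemma} \label{lem:upper}
If $|\Sigma_i| \le q$ and $|\Delta_i| \le r$ for all $i$, then $\nu(P,Q;\Phi,\cB)$ is at most $q^{(r-1)m+2}+2$ or infinite.
\end{lemma}
\begin{proof}
Let $f$ be an essential polymorphism, depending on the distinct rows $l$ and $l'$. For each $i$, choose one constant column and at most $r-1$ further columns on which $f_i$ attains all of its values. Choose also a column on which some component of $f$ is sensitive to a change in row $l$, and likewise for $l'$.

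Partition the rows as follows: $l$ and $l'$ are singletons, and two other rows are in the same class if they agree on all chosen columns. At most $(r-1)m+2$ chosen columns are non-constant, so there are at most $q^{(r-1)m+2}+2$ classes. Identifying the rows in each class preserves the box, and preserves the dependence on $l$ and $l'$. Now apply Lemma~\ref{lem:essential}.
\end{proof}

\section{Relation pairs} \label{sec:pairs}

The proofs of Theorems~\ref{thm:one-point} and~\ref{thm:surjective} share a gadget, the counter, which we describe first. The two theorems differ in the extra coordinates used to switch on its constraints.

\subsection{The counter}

Fix $q \ge 2$ and $k \ge 1$, and regard $\{0,1\}$ as a subset of $\ZZ_q$. The counter has $k+2$ coordinates, named $1,\dots,k,c,d$. For $s \in \{0,1\}$, let
\[
 C_s = \bigl\{ (x,c,d) \in \ZZ_q^k \times \ZZ_q \times \{0,1\} : c = s + x_1 + \cdots + x_k,\ d = s \cdot [x = \one] \bigr\}.
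\]
On the output side we use two sets of forbidden points in $\{0,1\}^{k+2}$:
\begin{align*}
 Z_1 &= \{(\one,0,0),\ (\one,0,1),\ (\one,1,0)\}, \\
 Z_0 &= \{(\one,0,1),\ (\one,1,1)\} \cup \{(\one - \unit_i,1,0),\ (\one - \unit_i,1,1) : 1 \le i \le k\}.
\end{align*}
Thus $|Z_0| + |Z_1| = 2k+5$.

For $v \in \{0,1\}^n$, a \emph{matrix along $v$} is an $n \times (k+2)$ matrix whose $l$th row is in $C_{v_l}$ for all $l$. Its first $k$ columns $a_1,\dots,a_k \in \ZZ_q^n$ are arbitrary, and its last two columns are
\[
 v + a_1 + \cdots + a_k \qquad \text{and} \qquad v \land \delta(a),
\]
where $\delta(a) \in \{0,1\}^n$ marks the rows in which all of $a_1,\dots,a_k$ equal $1$.

Let $g = (g_1,\dots,g_k,g_c,g_d)$ be a tuple of $n$-ary functions with values in $\{0,1\}$. We say that $g$ \emph{avoids $Z$ along $v$} if it maps no matrix along $v$ to a point of $Z$.

\begin{lemma} \label{lem:counter-lower}
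Let $v^0,v^1 \in \{0,1\}^n$. Suppose that $g$ avoids $Z_0$ along $v^0$, that $g$ avoids $Z_1$ along $v^1$, and that $B(g)$ contains a point of $Z_0 \cup Z_1$. Then $n \ge q^k$.
\end{lemma}
\begin{proof}
Let $A_1,\dots,A_k,A_c,A_d$ be the preimages of $1$ under the components of $g$. The two avoidance assumptions translate into three rules:
\begin{enumerate}[(i)]
\item If $a_i \in A_i$ for all $i$, then $v^1 + \sum_i a_i \in A_c$ and $v^1 \land \delta(a) \in A_d$.
\item If $a_i \in A_i$ for all $i$, then $v^0 \land \delta(a) \notin A_d$.
\item If $b \in A_c$ and $a_j \in A_j$ for all $j \ne i$, then $b - v^0 - \sum_{j \ne i} a_j \in A_i$.
\end{enumerate}
For (iii), use the matrix along $v^0$ whose $i$th column is the displayed vector; its $c$-column is $b$.

\paragraph{\boldmath The sets $A_1,\dots,A_k$ are non-empty} Consider a point of $Z_0 \cup Z_1$ lying in $B(g)$. If its first $k$ entries are $1$, the claim is immediate. Otherwise, for some $i$, the point shows that $A_c$ and all $A_j$ with $j \ne i$ are non-empty. Rule (iii) then shows that $A_i$ is non-empty too.

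\paragraph{Shifting} Let $h = v^1 - v^0 \in \ZZ_q^n$, and choose any $a_j \in A_j$ for $j = 1,\dots,k$. By (i), we can apply (iii) with $b = v^1 + \sum_j a_j$, which gives $a_i + h \in A_i$. Thus each of $A_1,\dots,A_k$ is closed under adding $h$.

\paragraph{Counting rows} Keep $a_1,\dots,a_k$ fixed, and let $w \in \ZZ_q^k$. Put $a'_i = a_i + w_i h \in A_i$. Rules (i) and (ii) imply that $v^1 \land \delta(a') \ne v^0 \land \delta(a')$. So there is a row $l$ such that $v^0_l \ne v^1_l$ and
\[
 (a_i)_l + w_i h_l = 1 \qquad \text{for } i = 1,\dots,k.
\]
Since $h_l = \pm 1$, these equations determine $w$ from $l$. Different vectors $w$ therefore give different rows, and so $n \ge q^k$.
\end{proof}

\begin{lemma} \label{lem:counter-upper}
There is an essential surjective tuple $G$ of arity $N = q^k$ which avoids $Z_0$ along $\zero$ and avoids $Z_1$ along $\one$.
\end{lemma}
\begin{proof}
Index the rows by $w \in \ZZ_q^k$, and let $\chi_i$ be the column whose entry in row $w$ is $w_i$. Let $L = \{t\one : t \in \ZZ_q\}$ be the group of constant columns. The components of $G$ are the indicator functions of
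\[
 A_i = \chi_i + L, \qquad A_c = \chi_1 + \cdots + \chi_k + L, \qquad A_d = \{0,1\}^N \setminus \{\zero\}.
\]
Since $N \ge 2$, all components are non-constant, and $G_d$ depends on at least two rows.

Consider a matrix along $\one$ with $a_i = \chi_i + t_i\one \in A_i$ for all $i$. Its $c$-column lies in $A_c$. Its $d$-column has a $1$ in the row $(1-t_1,\dots,1-t_k)$, and so lies in $A_d$. Hence $G$ avoids $Z_1$ along $\one$.

In a matrix along $\zero$, the $d$-column is $\zero \notin A_d$. The $c$-column is $\sum_j a_j$; if it lies in $A_c$ and $a_j \in A_j$ for all $j \ne i$, then $a_i \in A_i$. Hence $G$ avoids $Z_0$ along $\zero$.
\end{proof}

\subsection{Surjective polymorphisms}

\begin{proof}[Proof of Theorem~\ref{thm:surjective}]
Let $k = m-4$. Append two Boolean coordinates to the counter, and define
\begin{align*}
 P &= \{(p,s,s) : s \in \{0,1\},\ p \in C_s\}, \\
 Q &= \{(z,y_0,y_1) \in \{0,1\}^m : \text{for } b = 0,1, \text{ if } y_b = 1 \text{ then } z \notin Z_b\}.
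\end{align*}
The predicate $P$ has full projections.

Let $(g,g'_0,g'_1)$ be a surjective $n$-ary polymorphism, and choose $v^b$ with $g'_b(v^b) = 1$. Appending two copies of $v^b$ to a matrix along $v^b$ gives a matrix with rows in $P$, so $g$ avoids $Z_b$ along $v^b$. Lemma~\ref{lem:counter-lower} gives $n \ge q^k$.

Conversely, append to the tuple $G$ of Lemma~\ref{lem:counter-upper} the indicator functions of $\zero$ and of $\one$, in this order. The result is an essential surjective polymorphism of arity $q^k$.
\end{proof}

\subsection{One exceptional point}

We now give each forbidden point a switch of its own, which we call a \emph{selector}. The point is forbidden when all \emph{other} selectors are on.

\begin{proof}[Proof of Theorem~\ref{thm:one-point}]
The selectors are Boolean coordinates indexed by a set $I$ of size $m-k-2 \ge 2k+5$. Partition $I$ into $I_0$ and $I_1$, and choose a point $z_\iota$ for each $\iota \in I$, in such a way that $\{z_\iota : \iota \in I_b\} = Z_b$ for $b = 0,1$.

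The predicate $P$ consists of all pairs $(p,u)$, where $u \in \{0,1\}^I$, such that for some $s \in \{0,1\}$,
\[
 \bigoplus_{\kappa \in I_0} u_\kappa = \bigoplus_{\kappa \in I_1} u_\kappa = s \qquad \text{and} \qquad p \in C_s.
\]
It has full projections. A point $(z,y) \in \{0,1\}^{k+2} \times \{0,1\}^I$ is \emph{forbidden by $\iota$} if $z = z_\iota$ and $y_\kappa = 1$ for all $\kappa \ne \iota$. The predicate $Q$ consists of the points which are not forbidden by any $\iota \in I$.

\paragraph{Two forbidden points activate all selectors} Let $f$ be an $n$-ary polymorphism of defect at least $2$. Choose distinct points $(z,y),(z',y') \in B(f)$, forbidden by $\iota$ and $\iota'$ respectively. We claim that $y \lor y' = \one$. Only the entry $\iota$ is in question. If $\iota \ne \iota'$ then $y'_\iota = 1$. If $\iota = \iota'$ then the two points agree everywhere except at $\iota$, so one of $y_\iota,y'_\iota$ equals $1$.

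Consequently, for each $\kappa \in I$ we can choose a column $\gamma_\kappa \in \{0,1\}^n$ with $f_\kappa(\gamma_\kappa) = 1$.

\paragraph{The selectors activate the counter} Let $g$ consist of the first $k+2$ components of $f$, and define
\[
 v^0 = \bigoplus_{\kappa \in I_1} \gamma_\kappa, \qquad v^1 = \bigoplus_{\kappa \in I_0} \gamma_\kappa.
\]
We claim that $g$ avoids $Z_b$ along $v^b$ for $b = 0,1$. Take any $\iota \in I_b$ and any matrix along $v^b$. Append the column $\gamma_\kappa$ at every selector $\kappa \ne \iota$. At $\iota$, append the column which makes the XOR of the columns in $I_b$ equal to $v^b$. The XOR of the columns in $I_{1-b}$ is $v^b$ by definition, so all rows of the extended matrix lie in $P$. The output of $f$ lies in $Q$, and equals $1$ at every selector other than $\iota$. Hence the output of $g$ is not $z_\iota$, proving the claim.

Since $z \in B(g) \cap (Z_0 \cup Z_1)$, Lemma~\ref{lem:counter-lower} gives $n \ge q^k$. This proves (a).

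\paragraph{A surjective polymorphism} Let $N = q^k$, and choose columns $\gamma_\kappa \in \{0,1\}^N$ whose XOR over $I_1$ is $\zero$ and whose XOR over $I_0$ is $\one$. Let $F$ consist of the tuple $G$ of Lemma~\ref{lem:counter-upper}, followed by the indicator function of $\gamma_\kappa$ for each $\kappa \in I$. This tuple is essential and surjective.

Suppose that $F$ maps a matrix with rows in $P$ to a point forbidden by $\iota \in I_b$. Then the column at every $\kappa \in I_{1-b}$ is $\gamma_\kappa$. Therefore the first $k+2$ columns form a matrix along $b\one$, which $G$ maps to $z_\iota \in Z_b$. This contradicts Lemma~\ref{lem:counter-upper}, so $F$ is a polymorphism.

Finally, the points $(z_\iota,\one - \unit_\iota)$ are distinct and lie outside $Q$, so the defect of $F$ is at least $|I| \ge 2k+5$. This proves (b).
\end{proof}

\section{Promise pairs and single predicates} \label{sec:promise}

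This section derives Theorem~\ref{thm:promise} from the Boolean case of Theorem~\ref{thm:one-point}. The plan is as follows:
\begin{itemize}
\item We extend the input predicate to a predicate $\Gamma$ whose only polymorphisms are constants and projections.
\item We take $Q = \Gamma \cup D$, where $D$ contains an encoding of the output predicate. Tags force every polymorphism to map entirely into $\Gamma$ or entirely into $D$.
\item When $q \ge 3$, the spare symbol lets us make the members of $D$ legal inputs as well, so that $P = Q$.
\end{itemize}
Throughout, $\Sigma = \{0,\dots,q-1\}$, viewed as a set of integers. A tuple is \emph{constant} if all of its components are, and is a \emph{projection} if all of its components return the entry in the same row.

\subsection{Rigid extensions}

\begin{lemma} \label{lem:rigid}
Let $R \subseteq \Sigma^\ell$ have full projections, and let $m \ge 4\ell+1$. There is a predicate $\Gamma \subseteq \Sigma^m$ with full projections, whose restriction to the first $\ell$ coordinates is $R$, such that every polymorphism of $(\Gamma,\Gamma)$ is constant or a projection.
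\end{lemma}
\begin{proof}
Let $W$ consist of the tuples in $\Sigma^5$ with sum $2(q-1)$. Any values for two of the coordinates extend to a member of $W$.

\paragraph{\boldmath Polymorphisms of $W$} Let $(g_1,\dots,g_5)$ be an $n$-ary polymorphism of $(W,W)$. Fix $i \ne j$, a row $l$, and columns $a,b \in \Sigma^n$ with $a_l,b_l < q-1$. The pairs $(a+\unit_l,b)$ and $(a,b+\unit_l)$ have the same sum. So when they are placed in positions $i$ and $j$, the same three columns complete both of them to matrices with rows in $W$. Comparing the sums of the two outputs gives
\[
 g_i(a+\unit_l) - g_i(a) = g_j(b+\unit_l) - g_j(b).
\]
This difference is therefore an integer $\lambda_l$ which depends only on $l$, and $g_i(a) = g_i(\zero) + \sum_l \lambda_l a_l$.

The largest and smallest values of $g_i$ differ by $(q-1)\sum_l |\lambda_l|$, and so $\sum_l |\lambda_l| \le 1$. Thus either all $g_i$ are constant, or for some $l$ they all equal $a_l$, or they all equal $q-1-a_l$. In the last case the output has sum $3(q-1)$, which is impossible.

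\paragraph{\boldmath Constructing $\Gamma$} Let $\Gamma$ consist of all tuples $(z,h,w) \in R \times \Sigma \times \Sigma^{3\ell}$ such that
\[
 (z_i,h,w_{i,1},w_{i,2},w_{i,3}) \in W \qquad \text{for } i = 1,\dots,\ell,
\]
followed by $m-4\ell-1$ copies of $h$. Every $(z,h) \in R \times \Sigma$ extends to a member of $\Gamma$. As $R$ has full projections, the restriction of $\Gamma$ to each displayed quintuple is all of $W$. In particular, $\Gamma$ has full projections.

A polymorphism of $(\Gamma,\Gamma)$ is thus constant or a projection on each quintuple. All quintuples share the coordinate $h$, so the same alternative, with the same row, holds for all of them. The components at the copies of $h$ equal the component at $h$.
\end{proof}

\subsection{The construction}

Let $(P_0,Q_0)$ be the Boolean pair constructed in the proof of Theorem~\ref{thm:one-point}, with $M = 3k+7$ coordinates. Let $F$ be its essential surjective polymorphism of arity $N = 2^k$. Note that $\zero \in P_0$. We also need the following closure property.

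\begin{lemma} \label{lem:mask}
If $y \in Q_0$ and $p \in P_0$, then $y \land \lnot p \in Q_0$.
\end{lemma}
\begin{proof}
Suppose that $y \land \lnot p$ is forbidden by $\iota$. Then $p$ vanishes wherever this point equals $1$. In particular, $p$ vanishes on all selectors except possibly $\iota$. The parity condition in $P_0$ then forces $s = 0$, and $p$ vanishes at $\iota$ too. Hence $p_d = 0$, and the entries $p_1,\dots,p_k,p_c$ have even parity. Every point of $Z_0 \cup Z_1$ has at least $k$ ones among these $k+1$ coordinates. So $p$ vanishes on at least $k$ of them, and by parity on all of them. Thus $p = \zero$, and $y = y \land \lnot p \notin Q_0$, a contradiction.
\end{proof}

\paragraph{Reading symbols} Let $\theta = 1$ if $q = 2$, and $\theta = 2$ if $q \ge 3$. We read a symbol $a \in \Sigma$ as an input bit $\pi(a)$, and as an output bit $\rho(a)$:
\[
 \pi(a) = [a \notin \{0,2\}], \qquad \rho(a) = [a = \theta].
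\]
For $q = 2$ both maps are the identity. For $q \ge 3$, the following surjection $\mu\colon \Sigma \times \{0,1\} \to \Sigma$ overwrites the output bit where possible, without changing the input bit:
\[
 \mu(a,\beta) = \begin{cases} 2\beta & \text{if } a \in \{0,2\}, \\ a & \text{otherwise}. \end{cases}
\]
It satisfies
\begin{equation} \label{eq:mu}
 \pi(\mu(a,\beta)) = \pi(a), \qquad \rho(\mu(a,\beta)) = \beta \land \lnot\pi(a).
\end{equation}

\paragraph{Tags} We define disjoint non-empty sets $T,T' \subseteq \Sigma^4$, where $T$ has full projections, and a surjection $\tau\colon \Sigma^2 \to \Sigma$.
\begin{itemize}
\item If $q = 2$, then $T$ and $T'$ consist of the vectors of weight $1$ and of weight $3$ respectively, and $\tau(a,b) = 1-a$. Applied entrywise, $\tau$ maps $T \times T$ into $T'$.
\item If $q \ge 3$, consider the tuples with exactly one entry outside $\{0,2\}$. Those in which $2$ occurs at least twice form $T$, and the rest form $T'$. The permutations of $(a,2,2,0)$ for $a \notin \{0,2\}$ show that $T$ has full projections. Let $\tau(a,b) = \mu(a,\pi(b))$. By~\eqref{eq:mu}, $\tau$ maps $(T \cup T') \times (T \cup T')$ into $T'$.
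\end{itemize}

\paragraph{The predicates} Apply Lemma~\ref{lem:rigid} to
\[
 R = \pi^{-1}(P_0) \times T \times T \subseteq \Sigma^{M+8}.
\]
This gives a predicate $\Gamma \subseteq \Sigma^m$, since $4(M+8)+1 = 12k+61 \le m$. We call the first $M$ coordinates of a tuple its \emph{main block}, and the next two groups of four coordinates its \emph{tags}.

A set $D \subseteq \Sigma^m$ is \emph{admissible} if each of its members has both tags in $T'$, and has a main block $z$ satisfying $\rho(z) \in Q_0$ and, when $q \ge 3$, also $\pi(z) \in P_0$. Given an admissible $D$, define
\[
 Q = \Gamma \cup D, \qquad P = \begin{cases} \Gamma & \text{if } q = 2, \\ Q & \text{if } q \ge 3. \end{cases}
\]
Then $P \subseteq Q$, and $P$ has full projections. Also $Q \ne \Sigma^m$, since no member of $Q$ has one tag in $T$ and the other in $T'$. The main block of every member of $P$ lies in $\pi^{-1}(P_0)$.

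\begin{lemma} \label{lem:dichotomy}
Let $D$ be admissible, and let $f$ be an $n$-ary polymorphism of $(P,Q)$ which is neither constant nor a projection. Then $f$ maps every matrix with rows in $\Gamma$ into $D$. Moreover, $(P_0,Q_0)$ has an $n$-ary polymorphism whose box is $\rho(\im f_1) \times \cdots \times \rho(\im f_M)$.
\end{lemma}
\begin{proof}
Consider the matrices with rows in $\Gamma$. The output of $f$ lies in $D$ exactly when its first tag lies in $T'$, and this depends only on the four columns of the first tag. In the same way, it depends only on the four columns of the second tag. These two groups of columns can be chosen independently, so either all outputs lie in $D$ or all lie in $\Gamma$. Lemma~\ref{lem:rigid} excludes the second option.

It follows that the functions $g_i = \rho \circ f_i$, for $i \le M$, form a polymorphism of $(\pi^{-1}(P_0),Q_0)$. If $g_i$ is non-constant, then there are columns $a,b$ with $g_i(a) \ne g_i(b)$ and $\pi(a) \ne \pi(b)$. Indeed, if two columns with different values lie in the same fibre of $\pi$, then any column in another fibre differs in value from one of them.

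We can therefore choose, for each $i \le M$, a map $\sigma_i\colon \{0,1\}^n \to \Sigma^n$ such that $\pi \circ \sigma_i = \id$ and $\im(g_i \circ \sigma_i) = \im g_i$. The functions $g_i \circ \sigma_i$ form the required polymorphism of $(P_0,Q_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:promise}]
The two parts use different admissible sets.

\paragraph{Part (a)} Fix an assignment $\xi$ to the coordinates outside the main block which puts both tags in $T'$, and let
\[
 D = \{(\theta y,\xi) : y \in Q_0\}.
\]
This set is admissible, since $\rho(\theta y) = y$, and since $\pi(\theta y) = \zero \in P_0$ when $q \ge 3$.

Let $f$ be a polymorphism of arity less than $N$. If it is a projection then it is of dictator type, and if it is constant then its defect is $0$. Otherwise, Lemma~\ref{lem:dichotomy} applies. Since $\Gamma$ has full projections, $f$ takes values in $\{0,\theta\}$ on the main block, and equals $\xi$ elsewhere. So
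\[
 B(f) = \{(\theta y,\xi) : y \in B\},
\]
where $B$ is the box of a polymorphism of $(P_0,Q_0)$ of arity less than $N$. The defect of $f$ is $|B \setminus Q_0|$, which is at most $1$ by Theorem~\ref{thm:one-point}.

On the other hand, define $f_i(x) = \theta F_i(\pi(x))$ on the main block, and let $f$ be the constant $\xi$ elsewhere. This $N$-ary tuple maps every matrix with rows in $P$ into $D$. It is essential, and its defect equals that of $F$, which is at least $2k+5$.

\paragraph{Part (b)} Let $D$ be the largest admissible set. A surjective $n$-ary polymorphism which is not a projection yields, by Lemma~\ref{lem:dichotomy}, a surjective $n$-ary polymorphism of $(P_0,Q_0)$. The latter has defect larger than $1$, so $n \ge N$ by Theorem~\ref{thm:one-point}.

It remains to construct an essential surjective polymorphism of arity $N+1$. Number its rows $0,\dots,N$. On the main block, define
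\[
 f_i(x_0,\dots,x_N) = \begin{cases}
   F_i(x_1,\dots,x_N) & \text{if } q = 2, \\
   \mu\bigl(x_0,F_i(\pi(x_1),\dots,\pi(x_N))\bigr) & \text{if } q \ge 3.
 \end{cases}
\]
On the tags let $f_i = \tau(x_0,x_1)$, and on the remaining coordinates let $f_i = x_0$. All components are surjective. The tuple is essential because $F$ is.

Apply $f$ to a matrix with rows in $P$. Both tags of the output lie in $T'$. Let $z$ be its main block. If $q = 2$ then $z \in Q_0$. If $q \ge 3$, let $p \in P_0$ be the image under $\pi$ of the main block of row $0$, and let $y \in Q_0$ be the output of $F$ on the images of the other rows. By~\eqref{eq:mu} and Lemma~\ref{lem:mask}, $\pi(z) = p \in P_0$ and $\rho(z) = y \land \lnot p \in Q_0$. In both cases the output lies in $D$, so $f$ is a polymorphism.
\end{proof}

\section{Boolean predicates} \label{sec:boolean}

It remains to prove Theorem~\ref{thm:boolean}. When $P = Q$, polymorphisms can be composed, and over $\{0,1\}$ every non-constant unary function is an involution. Together, these facts let us realize the box of any polymorphism in arity~$1$.

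Fix $P \subseteq \{0,1\}^m$ with full projections and an $n$-ary polymorphism $f$ of $(P,P)$. Let $V$ be the set of $i$ for which $f_i$ is non-constant. A polymorphism obtained by substituting into $f$ has box $B(f)$ if and only if its components in $V$ are all non-constant.

\begin{lemma} \label{lem:unary}
There are unary polymorphisms $u^1,\dots,u^n$ of $(P,P)$ such that the unary polymorphism $f(u^1,\dots,u^n)$ has box $B(f)$.
\end{lemma}
\begin{proof}
Call $S \subseteq V$ \emph{good} if some polymorphism of the form $f(u^1,\dots,u^n)$ is non-constant at every $i \in S$. The empty set is good. Suppose that $V$ is not, and let $S$ be a minimal subset which is not good.

For each $i \in S$, the set $S \setminus \{i\}$ is good. A polymorphism witnessing this must be constant at $i$. Composing it with itself gives a unary polymorphism $\varepsilon^i$ which is the identity at every coordinate of $S \setminus \{i\}$, and is some constant $c_i$ at $i$.

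For $i \in S$, choose a column $\alpha_i$ with $f_i(\alpha_i) \ne f_i(c_i,\dots,c_i)$. Let $u^l$ be the composition, in any order, of those $\varepsilon^i$ for which $(\alpha_i)_l = c_i$; an empty composition is the identity. At a coordinate $i \in S$, the function $u^l_i$ is the constant $c_i$ if $(\alpha_i)_l = c_i$, and is the identity otherwise.

Hence the $i$th component of $f(u^1,\dots,u^n)$ sends $c_i$ to $f_i(c_i,\dots,c_i)$, and sends $1-c_i$ to $f_i(\alpha_i)$. These values differ, so $S$ is good, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boolean}]
Let $f$ be essential, so that $V \ne \emptyset$. Take $u^1,\dots,u^n$ from Lemma~\ref{lem:unary}, and define the polymorphisms
\[
 g(x_1,\dots,x_n) = f(u^1(x_1),\dots,u^n(x_n)), \qquad \psi(x) = g(x,\dots,x).
\]
Then $B(\psi) = B(f)$. Fix any $p \in P$. There are two cases.

\paragraph{\boldmath $g$ is not essential} Say $g$ depends only on the first row. For $b \in P^{n-1}$, let $\phi_b = f(\cdot,b)$ be the unary polymorphism obtained by fixing the other rows to $b$. For $c = (u^2(p),\dots,u^n(p))$ we have $\phi_c \circ u^1 = \psi$, and so $B(\phi_c) = B(f)$.

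Since $f$ depends on a row other than the first and $P$ has full projections, not all $\phi_b$ equal $\phi_c$. Changing one row at a time, we find $b,b' \in P^{n-1}$ which differ in a single row $l$ and satisfy $\phi_b = \phi_c \ne \phi_{b'}$. Fix all rows of $f$ other than $1$ and $l$ according to $b$. The resulting binary polymorphism has box $B(f)$. It depends on row $1$ because $\phi_c$ is non-constant, and on row $l$ because $\phi_b \ne \phi_{b'}$.

\paragraph{\boldmath $g$ is essential} For a set $S$ of rows, let $g^S(x,y)$ be obtained from $g$ by substituting $x$ in the rows of $S$ and $y$ in the others. Since $g^S(x,x) = \psi(x)$, the box of $g^S$ is $B(f)$. We are done if some $g^S$ is essential, so assume that each $g^S$ equals $\psi(x)$ or $\psi(y)$.

Put $h(S) = 1$ in the first case and $h(S) = 0$ in the second. Identifying sets with their indicator vectors, we have $g_i = \psi_i \circ h$ for all $i$. Also $h(\emptyset) = 0$, and $h$ is self-dual: complementing $S$ complements $h(S)$.

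Let $S$ be a minimal set with $h(S) = 1$. We choose disjoint sets $A,A'$ as follows:
\begin{itemize}
\item If $|S| \ge 2$, split $S$ into non-empty parts $A,A'$. Then $h(A) = h(A') = 0$ and $h(A \cup A') = 1$.
\item If $S = \{l\}$, note that $h$ is not the projection to row $l$, since $g$ is essential. By self-duality, there is a set $S' \ni l$ with $h(S') = 0$. Let $A = \{l\}$ and $A' = S' \setminus \{l\}$. Then $h(\emptyset) = 0$, $h(A) = 1$ and $h(A \cup A') = 0$.
\end{itemize}
In both cases, substituting $x$ on $A$, $y$ on $A'$ and $0$ elsewhere turns $h$ into a function which depends on both $x$ and $y$. By self-duality, the same holds with $1$ in place of $0$.

Now substitute in $g$ the variable $x$ on $A$, the variable $y$ on $A'$, and the tuple $p$ elsewhere. For $i \in V$, the function $\psi_i$ is a bijection, so the $i$th component of this binary polymorphism depends on both variables. The polymorphism is therefore essential and has box $B(f)$.

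This proves the first statement of the theorem. The second follows by Lemma~\ref{lem:essential}.
\end{proof}

\end{document}
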